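# The Price of Incremental Stability in Recurrent Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much robustness is lost when an expert policy is replaced by a recurrent graph network that must be incrementally input-to-state stable (δISS) for all team sizes and all sequences of undirected weighted graphs with normalized degrees. The agents are identical and smooth, and imitation is measured at steady state on fixed graphs. We prove that no gain is lost if the decay may be slow. For $1<p\le\infty$, every smooth nonlinear message-passing expert is reproduced exactly by a δISS network that communicates once per step and whose $p$-norm gain is arbitrarily close to the expert's Lipschitz constant on fixed graphs. We then find the exact optimal gain at each prescribed decay rate, for these experts in the $\infty$-norm and for linear graph filters in the 2-norm. In the latter case no nonlinear network improves on one-layer Gated Graph Neural Networks (GGNNs). With one exchange per step, that optimum is the supremum of the frequency response on an explicit ellipse, up to a factor $1+\sqrt2$.

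**Index Terms:** distributed control, graph neural network, incremental stability, time-varying graphs

## I. INTRODUCTION

Distributed controllers for robot teams are often obtained by training a graph neural network (GNN) to imitate a centralized expert [2]. The expert sees the whole graph at once. The deployed network exchanges only a few messages per sampling period, stores the rest in a recurrent state [3], and runs while the graph changes. It should forget its initialization and should not amplify input errors, which is the content of δISS [4].

Building on results for gated recurrent units [5], Marino, Pacchierotti and Robuffo Giordano [1] gave sufficient $\infty$-norm conditions for the δISS of GGNNs and imposed them during training. Other analyses bound the sensitivity of a given network to graph perturbations [3], [6]. For linear recursions, Isufi et al. [7] gave universal filter designs and sufficient conditions for stability on time-varying graphs. These works analyze particular networks. They do not say what the stability requirement itself costs, that is, how robust the *best* stable imitation of an expert can be.

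The usual implementation can be very poor. In Section VI, an expert of gain one is run with unit delays on two agents whose link switches on and off. Its gain grows exponentially with its depth, and smoothing the input or output does not help.

This paper optimizes over all smooth recurrent message-passing networks with identical agents, on undirected weighted graphs of every size.

- For every smooth nonlinear GNN expert and $1<p\le\infty$, the optimal gain tends to the expert's fixed-graph Lipschitz constant as the decay factor tends to one (Theorem 1). Switching and communication delay thus cost speed and memory, but not gain.
- In the $\infty$-norm, we determine the optimal gain for these experts at every rate (Theorem 2).
- In the 2-norm, we determine it for every continuous linear filter at every rate, and show that nonlinearity and depth give no advantage (Theorems 3–5).

We know of no earlier result of this kind. Several ingredients are classical. The recomputation scheme of Theorem 2 comes from self-stabilizing algorithms [8]. Gates with many time scales appear in [9], and our selection of scales follows oscillation and metastability arguments in ergodic theory [10], [11]. Theorem 3 adapts Bussgang's linearization [12] and uses operator-space factorization [14], in the spirit of [15], [16]. Theorem 4 uses Agler's realization method [13], and Theorem 5 uses the Crouzeix–Palencia inequality [17].

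Section II defines the problem. Section III treats nonlinear experts, Section IV linear experts, and Section V the effect of delay. Section VI works out two examples and Section VII concludes. The proofs are in the Appendix.

## II. PRELIMINARIES

A *support* on $N$ agents is a symmetric nonnegative matrix $S$ with unit row sums. Equivalently, $S=I-L$ for the Laplacian $L$ of an undirected graph with weighted degrees at most one. Up to scaling, this is the bounded Laplacian setting of [1]. Graphs may be disconnected, and the number of neighbors is unrestricted. We write $d(i,j)$ for the hop distance.

With $|\cdot|$ the Euclidean norm on features, set $\|x\|_p=(N^{-1}\sum_i|x_i|^p)^{1/p}$ and $\|x\|_\infty=\max_i|x_i|$. Supports are nonexpansive in all these norms.

**Assumption 1.** Inputs satisfy $u_i\in[-1,1]^G$. All local maps are $C^2$ and do not depend on the agent, the time or $N$.

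### A. Graph Neural Network

A *GNN expert* of depth $R$ is a map
$$z^0=u,\qquad z_i^{l+1}=\varphi_l\big(z_i^l,(Sz^l)_i\big),\qquad \Phi(S,u)=z^R. \tag{1}$$
A *filter expert* is $\Phi(S,u)=f(S)u$, where $f$ is a continuous real matrix function on $[-1,1]$. Polynomial filters are of both kinds. We denote by $\Lambda_p(\Phi)$ the supremum, over $N$ and $S$, of the $p$-norm Lipschitz constant of $u\mapsto\Phi(S,u)$.

### B. Gated Graph Neural Network

A *$K$-network* performs $K\ge1$ exchanges per step on the current support $S(t)$:
$$\begin{aligned}w_i^0&=\psi_0(x_i,u_i),&\quad w_i^k&=\psi_k\big(w_i^{k-1},(S(t)w^{k-1})_i\big),\\ x_i^+&=w_i^K,&\quad y_i&=h(x_i,u_i).\end{aligned}$$
The states $x_i$ lie in a finite-dimensional convex set $\mathcal X$ such that $\mathcal X^N$ is invariant. All agents have the same nominal initial state.

The one-layer GGNN of [1],
$$x^+=\tanh\big(\hat q\circ A_S(x)+\tilde q\circ B_S(u)+b\big),$$
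is a $K$-network when its filters, including those in the sigmoid gates $\hat q,\tilde q$, have degree at most $K$. Deep GGNNs are included by counting their exchanges. Unit-delayed filters [1], [2] have $K=1$ once their buffers are added to the state.

### C. Incremental Input State Stability

For $0<\rho<1$, let $\|v\|_{p,\rho}$ be the $\ell^p$ norm of the sequence $\rho^{-t}\|v(t)\|_p$, $t\ge0$.

**Definition 1.** A network is *$(\gamma,\rho)$-δISS in the $p$-norm* if there is $C$ such that
$$\sup_t\rho^{-t}\|\Delta x(t)\|_p\le C\big(\|\Delta x(0)\|_p+\|\Delta u\|_{p,\rho}\big),\qquad \|\Delta y\|_{p,\rho}\le C\|\Delta x(0)\|_p+\gamma\|\Delta u\|_{p,\rho}$$
for every $N$, every sequence of supports, and every two trajectories on that sequence.

By causality, this implies δISS in the usual sense, uniformly in $N$. A uniform estimate $\|\Delta x^+\|_\infty\le\mathcal A\|\Delta x\|_\infty+\mathcal B\|\Delta u\|_\infty$, as in [1], together with a Lipschitz readout, gives Definition 1 for every $\rho\in(\mathcal A,1)$.

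**Definition 2.** The *imitation error* is the supremum of $\limsup_t\|y(t)-\Phi(S,u)\|_2$ over all $N$ and all constant $S,u$, starting from the nominal state. The *optimal gain* $\Gamma_p(\Phi;K,\rho)$ is the infimum of the $\gamma$ for which $(\gamma,\rho)$-δISS $K$-networks attain arbitrarily small imitation error.

## III. STABLE IMITATION OF DEEP GNNs

**Theorem 1.** *Let $\Phi$ be a GNN expert, $1<p\le\infty$ and $\varepsilon>0$. There is a 1-network with zero imitation error that is $(\Lambda_p(\Phi)+\varepsilon,\rho)$-δISS in the $p$-norm for all $\rho$ close enough to one. Moreover, for every $K$,*
$$\Gamma_p(\Phi;K,\rho)\ge\Lambda_p(\Phi),\qquad \lim_{\rho\uparrow1}\Gamma_p(\Phi;K,\rho)=\Lambda_p(\Phi).$$

The proof is in Appendix A. Here $\Lambda_p$ is the true Lipschitz constant. Cancellations between layers can make it exponentially smaller than the product of the layer norms, and switching destroys these cancellations because different layers see different graphs.

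For $p<\infty$, our network averages many copies of the expert, each of which gathers messages through constant forgetting gates:
$$m^l(t+1)=(1-\alpha)m^l(t)+\alpha S(t)z^l(t).$$
The values of $\alpha$ form a tree of widely separated time scales. The averages of a given signal can change appreciably at only a few scales. In most copies, therefore, all layers act as if they saw one common averaged graph.

**Remark 1.** This network is built from the expert's own layers and is not in general a tanh GGNN. Its width and time constants are very large, and we have not optimized them. Section VI shows that some slowdown is unavoidable.

In the norm used in [1], the optimal gain can be found at each rate.

**Theorem 2.** *For a GNN expert, $\Gamma_\infty(\Phi;K,\rho)$ is the least $\gamma$ such that*
$$|\Phi_i(S,u)-\Phi_i(S,u')|\le\gamma\max_j\rho^{\lceil d(i,j)/K\rceil}|u_j-u_j'| \tag{2}$$
*for all $N,S,i,u,u'$. It is attained with zero imitation error. For a scalar polynomial $f=\sum a_m\lambda^m$,*
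$$\Gamma_\infty(f;K,\rho)=\sum_m|a_m|\rho^{-\lceil m/K\rceil},\qquad \Lambda_\infty(f)=\sum_m|a_m|. \tag{3}$$

The proof is in Appendix B.

## IV. ONE-LAYER GGNN OPTIMALITY

We now consider filter experts. Let $\mathcal P_K$ be the set of complex matrix polynomials $\Psi=\sum_{k\le K}\Psi_k\lambda^k$, of any size, with $\|\Psi(\lambda)\|\le1$ on $[-1,1]$. A complex square matrix $T$ is *admissible* if
$$\Big\|\sum_k\Psi_k\otimes T^k\Big\|\le1/\rho\qquad\text{for all }\Psi\in\mathcal P_K .$$

The next result extracts a linear filter from any nonlinear imitator. It requires only a small mean-square error, and no closeness of derivatives.

**Theorem 3.** *Let $\|f\|\le1$ on $[-1,1]$ and $p\in\{2,\infty\}$, with $f$ scalar if $p=\infty$. Suppose a $K$-network is $(\gamma,\rho)$-δISS in the $p$-norm and imitates the filter expert $f$ with error at most $\varepsilon>0$. Then there is a real matrix polynomial $g$ with $\|f-g\|\le2\varepsilon^{2/3}$ on $[-1,1]$ such that:*

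1. *if $p=2$, then $\|g(T)\|\le\gamma$ for every admissible $T$;*
2. *if $p=\infty$, then the coefficients of $g$ satisfy $\sum_m|g_m|\le\gamma$.*

**Theorem 4.** *For every filter expert,*
$$\Gamma_2(f;K,\rho)=\sup_T\|f(T)\|,$$
*where $T$ ranges over the admissible diagonalizable matrices with spectrum in $[-1,1]$. Every larger gain is attained, with arbitrarily small imitation error, by a one-layer GGNN with constant gates and a linear readout of $(x_i,u_i)$.*

The proofs are in Appendices C and D.

**Remark 2.** The lower bound applies to every smooth architecture, however its stability is certified. Its proof uses graphs with many neighbors per agent, and we do not claim it for bounded-degree or proximity graphs.

## V. OPTIMAL GAIN UNDER COMMUNICATION DELAY

Unit-delayed communication is the case $K=1$. Define
$$E_\rho=\{\lambda\in\mathbb C:|\lambda-1|+|\lambda+1|<2/\rho\},\qquad U_r=\{\lambda\in\mathbb C:\operatorname{dist}(\lambda,[-1,1])<r\}.$$
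Let $\|f\|_\Omega$ be the supremum on $\Omega$ of the norm of the analytic extension of $f$, or $\infty$ if there is none.

**Theorem 5.** *For every filter expert,*
$$\|f\|_{E_\rho}\le\Gamma_2(f;1,\rho)\le(1+\sqrt2)\|f\|_{E_\rho}.$$
*If $K\ge2$ and $\delta=1-\rho\le1/16$, then*
$$\|f\|_{U_{\delta/K^2}}\le\Gamma_2(f;K,\rho)\le(1+\sqrt2)\|f\|_{U_{6\delta}}.$$

The proof is in Appendix E. For scalar $f$, the solution of Crouzeix's conjecture [18] improves $1+\sqrt2$ to $2$.

**Remark 3.** The ellipse has width of order $\sqrt{1-\rho}$, whereas $U_{6\delta}$ has width of order $1-\rho$. Consider the band-pass filter $f=a^2/(\lambda^2+a^2)$ with $0<a\le3/4$. With one exchange, a finite optimal gain requires $1-\rho<a^2/2$. With two exchanges, $1-\rho=a/12$ gives a gain below 4.

## VI. VALIDATION EXAMPLES

### A. Flocking Control Example

Consider the velocity dynamics $v^+=v+a$ with stage cost $v^\top(L+\kappa I)v+a^\top a$, where $\kappa>0$. Solving the scalar Riccati equation in each mode gives the optimal expert $a=-f(S)v$, with
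$$f(\lambda)=\tfrac12\big(\sqrt{q^2+4q}-q\big),\qquad q=1+\kappa-\lambda .$$
This function is analytic off $[1+\kappa,5+\kappa]$ and has a branch point at $1+\kappa$. Also $|f|<2$, because $1-f$ is the root of $\xi+\xi^{-1}=2+q$ inside the unit disc. Theorem 5 gives
$$\Gamma_2(f;1,\rho)\le2+2\sqrt2\ \text{ if }\rho\ge\frac1{1+\kappa},\qquad \Gamma_2(f;1,\rho)=\infty\ \text{ otherwise.}$$

### B. Selective Filter Example

Let $f$ be the Chebyshev polynomial of degree $n$, with $n$ a multiple of 6. Then $\Lambda_2(f)=1$.

Run its unit-delayed implementation $\sum_m a_mS(t-1)\cdots S(t-m)u(t-m)$ on two agents with the constant input $u=(1,-1)$. Let $S(t)$ alternate between the identity and the swap. For $t\ge n$ the output is the constant $f(\mathrm i)u$, and $|f(\mathrm i)|\ge(1+\sqrt2)^n/2$.

Write $1/\rho=\cosh\tau$. Theorem 5 gives $\Gamma_2(f;1,\rho)\le(1+\sqrt2)\cosh n\tau$. Taking $\tau=1/n$, a one-layer GGNN has gain below 4 on all graph sequences, with $1-\rho\approx1/(2n^2)$.

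Now take any δISS network with imitation error at most $1/8$. Theorem 3 gives $g$ with $|f-g|\le1/2$ on $[-1,1]$.

- For $p=2$ and $K=1$, the $n$th Chebyshev coefficient of $g$ is at least $1-2/\pi>1/3$. The points of $E_\rho$ are admissible (Appendix E), so Bernstein's estimate bounds this coefficient by $2\gamma e^{-n\tau}$. Hence $\gamma\ge e^{n\tau}/6$, and bounded gain requires a time constant of order $n^2$.
- For $p=\infty$, the polynomial $g$ has at least $n/3$ zeros in $(-\frac12,\frac12)$. Also $|g(0)|\ge\frac12$, and $|g|\le\gamma$ on the unit disc. Jensen's formula gives $\gamma\ge2^{n/3-1}$ for all $K$ and $\rho$.

Thus no refinement of an $\infty$-norm certificate can give a moderate gain for this expert.

## VII. CONCLUSIONS

For smooth message-passing experts and $1<p\le\infty$, δISS on arbitrarily changing undirected graphs costs nothing in gain, provided that slow decay is acceptable. At a prescribed rate, we found the exact cost for these experts in the $\infty$-norm and for linear filters in the 2-norm. The fixed-rate problem for nonlinear experts in the 2-norm remains open. So does the optimal sensitivity to a mismatch between two graph sequences.

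## APPENDIX

### A. Proof of Theorem 1

For the lower bound, apply Definition 1 to two constant inputs on a fixed graph, truncating their difference at a long horizon. Letting the horizon grow and the imitation error vanish gives $\gamma\ge\Lambda_p$.

For $p=\infty$, the upper bound follows from Appendix B. The network built there does not depend on $\rho$, and (2) holds with $\gamma=\rho^{-R}\Lambda_\infty$. Step 1 below holds for all $p$, and the remaining steps assume $1<p<\infty$.

**Step 1: replacing part of a graph.** Call $z_i=(z_i^0,\dots,z_i^R)$ the *stack* of agent $i$ in (1). Let $\mathcal Z$ be the closed convex hull of all stacks, over all graphs and inputs. It is compact.

**Lemma 1.** *Let $S_A$ be symmetric and nonnegative on a finite set $A$, with row sums $1-d_i\le1$, and let $c_i\in\mathcal Z$. Evaluate (1) with $(Sz^l)_i$ replaced by $(S_Az^l)_i+d_ic_i^l$. Then all stacks lie in $\mathcal Z$, and $u\mapsto z^R$ is $\Lambda_p$-Lipschitz.*

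*Proof.* By continuity, assume that $c_i$ is a finite convex combination, with weights $\theta_h$, of stacks at vertices $v_h$ of graphs $\mathcal G_h$ with given inputs. For each $i$ and $h$, take $b$ copies of $\mathcal G_h$ and multiply their weights by $1-1/b$. Join $i$ to each copy of $v_h$ with weight $d_i\theta_h/b$, and complete the row sums on the diagonal. This gives a support.

By induction on $l$, as $b\to\infty$ the stacks in the copies converge to their original values, and those on $A$ converge to the evaluation in the lemma. The first claim follows. The second follows by varying the inputs on $A$ only, since Lipschitz constants do not depend on the factor $1/N$ in the norms. ∎

**Step 2: keeping messages close to $\mathcal Z$.** Let $\mathcal X^l$ be a compact box containing the unit neighborhood of the $l$th component of $\mathcal Z$. Let $C_0\ge1$ be a Lipschitz constant of every $\varphi_l$ on $\mathcal X^l\times\mathcal X^l$, for the maximum of the two norms. Fix $\eta\in(0,1)$ and set $\eta_l=\eta(4C_0)^{l-R}$. Define
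$$O_l=\{(z^0,\dots,z^l):\ \exists c\in\mathcal Z,\ |z^j-c^j|<\eta_j\text{ for all }j\le l\}.$$
Define the compact set $O_l'$ in the same way, with $\le\eta_j/2$.

The set $O_{l+1}$ is open and convex and projects onto $O_l$. A partition of unity therefore gives a smooth map $\sigma_l$ on $O_l$ whose graph lies in $O_{l+1}$. Take a smooth cutoff $\chi_l$ with values in $[0,1]$, supported in $O_{l+1}$ and equal to one near $O_{l+1}'$. For an input $z^0$ and arbitrary aggregates $m^l\in\mathcal X^l$, set
$$z^{l+1}=\chi_l\,\varphi_l(z^l,m^l)+(1-\chi_l)\,\sigma_l(z^0,\dots,z^l), \tag{4}$$
where $\chi_l$ is evaluated at $(z^0,\dots,z^l,\varphi_l(z^l,m^l))$. By convexity and continuity, the resulting stacks stay in a compact subset of $O_R$. If $m^l=Sz^l$ for all $l$, then (4) agrees with (1).

**Lemma 2.** *Let all agents apply (4), and let $\zeta^l$ be the differential of $z^l$ in a direction $(\zeta^0,\mu^0,\dots,\mu^{R-1})$ of $(z^0,m^0,\dots,m^{R-1})$. For a support $S$, put*
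$$e^l=m^l-Sz^l,\qquad r^l=\mu^l-S\zeta^l,\qquad B=\{i:\max_l|e_i^l|>\eta_0\}.$$
*Then, with $C_1$ depending only on the expert,*
$$\|\zeta^R\|_p\le(\Lambda_p+C_1\eta)\|\zeta^0\|_p+C_1\sum_{l<R}\|r^l\|_p+C_1\sum_{l\le R}\|1_B\zeta^l\|_p .$$

*Proof.* Let $A$ be the complement of $B$. For $j\in B$, choose $c(j)\in\mathcal Z$ witnessing $z_j\in O_R$. Apply Lemma 1 to $S_{AA}$ and the inputs $z^0$, with $d_ic_i=\sum_{j\in B}S_{ij}c(j)$. Call the resulting stacks $\hat z_i\in\mathcal Z$.

We claim that $|z_i^l-\hat z_i^l|\le\eta_l/2$ on $A$. If this holds up to level $l$, the two aggregates at level $l$ differ by at most $\eta_0+\eta_l\le2\eta_l$. The values of $\varphi_l$ then differ by at most $2C_0\eta_l=\eta_{l+1}/2$. Hence $\chi_l=1$ near the point where it is evaluated, and the claim holds at level $l+1$.

On $A$, the layer derivatives are therefore those of $\varphi_l$, and they are within $O(\eta)$ of the derivatives in the evaluation $\hat z$. The linear recursion formed from them and $S_{AA}$ has gain at most $\Lambda_p+O(\eta)$ by Lemma 1. The signal $\zeta_A$ follows this recursion with the forcing $r_A^l+S_{AB}\zeta_B^l$ added to the aggregates. Adding the term $1_B\zeta^R$ gives the bound. ∎

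**Step 3: the network.** Fix an integer $Q$ and $\beta\in(0,1)$. For $k\in\{1,\dots,Q\}^{2R}$ and $0\le j\le2R$, define
$$s_j=\sum_{h\le j}k_h(Q+1)^{2R-h},\qquad \alpha_j=\beta^{(Q+1)^{2R}-s_j}.$$
Then $\alpha_j$ depends only on $k_1,\dots,k_j$, and $\alpha_j\le\beta\alpha_{j+1}$. The network is
$$\begin{aligned}z^0(t+1)&=(1-\alpha_0)z^0(t)+\alpha_0u(t),\\ m^l(t+1)&=(1-\alpha_{R+l+1})m^l(t)+\alpha_{R+l+1}S(t)z^l(t),\qquad 0\le l<R,\end{aligned}$$
with $z^{l+1}(t)$ given by (4). There is one state $m^l$ for each prefix $(k_1,\dots,k_{R+l+1})$, so $z^l$ depends only on the first $R+l$ digits. The output is the mean of $z^R$ over $k$.

The product of the input cube and the boxes $\mathcal X^l$ is invariant, and one exchange per step suffices. For constant $S$ and $u$, induction on $l$ shows that $y(t)\to\Phi(S,u)$.

The network is a cascade of stable linear filters and Lipschitz maps. Hence the derivatives of $x(t)$ and $y(t)$ with respect to $x(s)$ and $u(s)$ have norm at most $C_2\rho_0^{t-s}$, for some $\rho_0<1$, uniformly in $N$ and the trajectory. This gives Definition 1 for $\rho>\rho_0$, except for the value of $\gamma$.

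Discounting changes the norm of the input–output Jacobian by at most $C_2\sum_n\rho_0^n(\rho^{-n}-1)$, which tends to zero as $\rho\uparrow1$. Since the input set is convex, it suffices to bound the undiscounted Jacobian by $\Lambda_p+\varepsilon/2$.

**Step 4: two averaging estimates.** Let $\|\cdot\|$ be the $p$-norm over agents, times $t\in\mathbb Z$ and uniformly random $k$. Set
$$P_ja(t)=\sum_{n\ge1}\alpha_j(1-\alpha_j)^{n-1}a(t-n),\qquad \nabla a(t)=a(t+1)-a(t).$$

*(a) If $1\le j\le j'$ and $a$ depends only on $k_1,\dots,k_{j-1}$, then $\|(P_j-P_{j'})a\|\le\delta_Q\|a\|$. Here $\delta_Q\to0$ as $Q\to\infty$, independently of $\beta$.*

Fix all digits except $k_j$. The $Q$ intervals $[\alpha_j,\alpha_{j'}]$ are disjoint. At a frequency $|\xi|=1$, the symbol $\alpha/(\xi-1+\alpha)$ is either constant in $\alpha\in(0,1]$ or traces a segment or circular arc in the closed unit disc, of length at most $2\pi$. Its squared increments over the intervals thus sum to at most $4\pi^2$. Plancherel's theorem gives the bound $2\pi/\sqrt Q$ for $p=2$. The bound 2 holds for $p=1$ and $p=\infty$, and Riesz–Thorin interpolation gives (a).

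*(b) If the operators $M(t)$ have norm at most one, then for each fixed $k$,*
$$\|P_j(Ma)-(P_jM)a\|\le\|\nabla a\|/\alpha_j .$$
*The same holds in the supremum norm.*

Indeed, the difference is a weighted mean of $M(t-n)(a(t-n)-a(t))$, and the mean of $n$ is $1/\alpha_j$.

**Step 5: the gain.** Fix a trajectory and an input variation $\delta u$ of norm one. Below, $C$ may depend on $\eta$, but not on $Q$, $\beta$, $N$ or the trajectory.

For $t<0$, set $S(t)=I$, $z(t)=z(0)$, $m(t)=m(0)$, and set all variations to zero. Then
$$\zeta^0=P_0\delta u,\qquad \mu^l=P_{R+l+1}(S\zeta^l),\qquad m^l=P_{R+l+1}(Sz^l+b^l),$$
where $b^l=m^l(0)-z^l(0)$ for $t<0$ and $b^l=0$ afterwards. Since (4) is $C^2$, induction on $l$ gives, for each $k$,
$$\|\zeta^l\|\le C,\qquad \|\nabla\zeta^l\|+\|\nabla z^l\|_\infty\le C\alpha_{R+l}.$$

We apply Lemma 2, for each $t$ and $k$, with the support $\bar S(t)=(P_{2R}S)(t)$. First,
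$$r^l=(P_{R+l+1}-P_{2R})(S\zeta^l)+\big[P_{2R}(S\zeta^l)-\bar S\zeta^l\big],$$
so (a) and (b) give $\|r^l\|\le C(\delta_Q+\beta)$.

It remains to show that the variations do not concentrate on $B$. This is the purpose of the first $R$ digits. Define nonnegative signals by $w^0=\hat w^0=|\zeta^0|$ and
$$w^{l+1}=w^l+P_{R+l+1}(Sw^l),\qquad \hat w^{l+1}=\hat w^l+P_{l+1}(S\hat w^l).$$
Pointwise, $|\zeta^l|\le Cw^R$. Since $\hat w^l$ depends only on the first $l$ digits, (a) gives
$$\|w^{l+1}-\hat w^{l+1}\|\le2\|w^l-\hat w^l\|+\delta_Q\|\hat w^l\|.$$
Thus $\hat w=\hat w^R$ satisfies $\|w^R-\hat w\|\le C\delta_Q$. It depends only on the first $R$ digits, vanishes for $t<0$, and satisfies $\|\nabla\hat w\|\le C\alpha_R$ for each $k$.

By (b) in the supremum norm, $\bar Sz^l=P_{2R}(Sz^l)+O(\beta)$. By (b) with $M(t)$ a bounded multiplication operator, $\hat w$ can be moved inside $P_{R+l+1}$ and $P_{2R}$ at a cost $O(\beta)$. As $\hat wb^l=0$, we obtain
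$$\hat we^l=(P_{R+l+1}-P_{2R})(\hat w\,Sz^l)+O(\beta)$$
in the norm $\|\cdot\|$. The signal $\hat w\,Sz^l$ depends only on the first $R+l$ digits, so (a) gives $\|\hat we^l\|\le C(\delta_Q+\beta)$. Therefore
$$\|1_B\zeta^l\|\le C\|w^R-\hat w\|+C\eta_0^{-1}\sum_j\|\hat we^j\|\le C(\delta_Q+\beta).$$
Lemma 2 and Jensen's inequality now give
$$\|\delta y\|\le\|\zeta^R\|\le\Lambda_p+C_1\eta+C(\delta_Q+\beta).$$
Choose $\eta$ small, and then $Q$ large and $\beta$ small. ∎

### B. Proof of Theorem 2

*Lower bound.* On a fixed graph, $y_i(t)$ depends on $u_j(s)$ only if $d(i,j)\le K(t-s)$. Replace the constant input $u$ by $u'$ at these pairs $(j,s)$ only. Definition 1 bounds the change of $y_i(t)$ by the right side of (2). Let $t\to\infty$, and then let the imitation error vanish.

*Upper bound.* Let $Z(u_i,m_i)$ be the stack given by $z^0=u_i$ and $z^{l+1}=\varphi_l(z^l,m_i^l)$. At each step, perform $K$ times the simultaneous update
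$$m^l\leftarrow S(t)Z^l(u(t),m),\qquad 0\le l<R.$$
The output is $y(t)=Z^R(u(t),m(t))$. Take $\mathcal X$ to be the projection of $\mathcal Z$ on its first $R$ components. It is invariant by Lemma 1 with a single vertex and $S_A=0$.

After $R$ exchanges the initial state is forgotten. For constant $S$ and $u$, the output is then $\Phi(S,u)$. Finite memory and compactness give the state and initial-condition estimates of Definition 1.

For the gain, compare two input sequences with the same initial state. Unrolling the recursion expresses $y_i(t)$ as the output at the root of a finite tree in which each vertex averages the stacks of its children. A vertex of depth $d$ carries an input from time $t-\lceil d/K\rceil$, and the leaves have aggregates in $\mathcal X$.

Apply the construction of Lemma 1 from the leaves upward. It approximates both evaluations on one undirected graph. The two inputs differ only at copies of tree vertices, and copies of a vertex of depth $d$ lie at distance $d$ from the root. Inequality (2) then gives
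$$|\Delta y_i(t)|\le\gamma\max_{s\le t}\rho^{t-s}\|\Delta u(s)\|_\infty .$$

*Formula (3).* The upper bounds hold because $(S^m\Delta u)_i$ is an average over agents within distance $m$. For the lower bounds, take a $b$-ary tree of depth $\deg f$, with edge weights $1/(b+1)$ and the remaining weight on the diagonal. Let $\Delta u$ at depth $m$ be proportional to $\operatorname{sign}(a_m)\rho^{-\lceil m/K\rceil}$, with $\rho=1$ for $\Lambda_\infty$. As $b\to\infty$, the value of $S^m\Delta u$ at the root tends to the value of $\Delta u$ at depth $m$. ∎

### C. Proof of Theorem 3

Let $\mathcal Q$ be the convex set of real matrix polynomials satisfying conclusion 1 or 2, according to $p$. Its members are bounded by $\gamma$ on $[-1,1]$.

For constant $S,u$, comparing the trajectories from $x(0)$ and $x(1)$ gives $\|y(t+1)-y(t)\|_2\le C\rho^t$, uniformly. Hence $\bar y=n^{-1}\sum_{t<n}y(t)$ satisfies
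$$\|\bar y-f(S)u\|_2\le\varepsilon+C/n. \tag{5}$$
Fix $n$.

**Step 1: Jacobians on product graphs.** For supports $H_0,\dots,H_{n-1}$ of equal size, run the network on $S\otimes H_t$ with input $u\otimes\mathbf 1$. The trajectory is the original one tensored with $\mathbf 1$. By the chain rule, $\partial y(t)/\partial u(s)$ has the form
$$J_{ts}[H]=\sum_{0\le k_s,\dots,k_{t-1}\le K}J_{ts,k}\otimes H_{t-1}^{k_{t-1}}\cdots H_s^{k_s},$$
with real coefficients that do not depend on $H$. Definition 1 bounds the block lower-triangular matrix:
$$\big\|\,[\rho^{s-t}J_{ts}[H]]_{0\le s\le t<n}\big\|_{p\to p}\le\gamma. \tag{6}$$
For $v\in[-1,1]^{N\times G}$, define a matrix polynomial of degree at most $Kn$ by
$$g_{S,u,v}(\lambda)b=\frac1{nN}\sum_{s\le t<n}\sum_i\big(J_{ts}[\lambda](v\circ b)\big)_i,\qquad (v\circ b)_i=v_i\circ b,$$
where every $H_t$ is replaced by $\lambda$. It is obtained from $[J_{ts}[\lambda]]$ by multiplying on both sides by fixed contractions, with time averaged in the norms.

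**Step 2: $g_{S,u,v}\in\mathcal Q$.** For $p=\infty$, removing the weights in (6) can only decrease the absolute row sums. Thus $\|g(H)\|_{\infty\to\infty}\le\gamma$ for every support $H$, and (3) gives the claim.

Let $p=2$. We first extend (6) to real symmetric contractions $H_t$ on $\mathbb R^d$. On Gaussian $L^2$, consider the Mehler operators [19]
$$M_tF(\xi)=\mathbb E\,F\big(H_t\xi+(I-H_t^2)^{1/2}\xi'\big),$$
where $\xi'$ is standard Gaussian. They are self-adjoint, preserve positivity and constants, and act as $H_t$ on linear functions. Their compressions to a finite partition into cells of equal measure are supports. Along a refining, generating sequence of such partitions, these compressions converge strongly. So (6) holds for $M_t$, and by restriction for $H_t$. Viewing complex spaces as real spaces extends it to Hermitian contractions.

Now let $T$ be admissible on a space $\mathcal H$. The Wittstock–Paulsen theorem [14, Theorems 8.2 and 8.4] states that a completely contractive map from a subspace of $C[-1,1]$ to operators on $\mathcal H$ has the form $\psi\mapsto V^*\psi(X)W$, with $V,W$ contractions and $X$ a Hermitian contraction. Admissibility says that $\psi\mapsto\rho\psi(T)$ is such a map on polynomials of degree at most $K$. Therefore
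$$V^*X^kW=\rho T^k,\qquad 0\le k\le K. \tag{7}$$
Adding the defects of $V$ and $W$ in two new orthogonal summands makes them isometries. Compressing $X$ to the span of $V\mathcal H$ and the spaces $X^kW\mathcal H$, $k\le K$, makes the space finite-dimensional.

Write that space as $\mathcal H\oplus\mathcal D$, with $W$ the inclusion, and choose a unitary $U$ with $UV=W$. On $\mathcal H\oplus\mathcal D_0\oplus\dots\oplus\mathcal D_{n-1}$, let $X_t,U_t$ act as $X,U$ on $\mathcal H\oplus\mathcal D_t$ and as the identity elsewhere. With $\iota$ the inclusion of $\mathcal H$, set
$$Y_t=U_{t-1}\cdots U_0,\qquad H_t=Y_t^*X_tY_t,\qquad I_t=Y_t^*\iota .$$
Each $\mathcal D_t$ is used only once, so
$$I_t^*H_{t-1}^{k_{t-1}}\cdots H_s^{k_s}I_s=\iota^*U_{t-1}X_{t-1}^{k_{t-1}}\cdots U_sX_s^{k_s}\iota=\rho^{t-s}T^{k_s+\dots+k_{t-1}}.$$
Thus $[J_{ts}[T]]$ is a compression of the matrix in (6), and $\|g_{S,u,v}(T)\|\le\gamma$.

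**Step 3: $f$ is close to $\mathcal Q$.** Let $D$ be the uniform distance from $f$ to $\mathcal Q$, and assume $D>0$. By Hahn–Banach, some functional $\ell$ of norm one satisfies $\ell(f-g)\ge D$ for all $g\in\mathcal Q$. On the finite-dimensional span of $f$ and the polynomials of degree at most $Kn$, it is a limit of functionals
$$\ell_M(F)=\frac1M\sum_{a=1}^Mc_a^\top F(\lambda_a)b_a,\qquad |b_a|=|c_a|=1,\quad\lambda_a\in[-1,1],$$
with $M\to\infty$.

Take the agents to be the points $\omega\in\{\pm1\}^M$, and write $\mathbb E$ for the mean over agents. For $\sigma>0$, set
$$S=\bigotimes_a\frac12\begin{pmatrix}1+\lambda_a&1-\lambda_a\\1-\lambda_a&1+\lambda_a\end{pmatrix},\qquad \theta=\frac\sigma{\sqrt M}\sum_a\omega_ab_a,$$
and take $u=\sin\theta$ and $v=\cos\theta$ entrywise. Then $S\omega_a=\lambda_a\omega_a$. Put $g=g_{S,u,v}\in\mathcal Q$.

Let $\theta_a$ be $\theta$ without its $a$th term. Uniformly over agents,
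$$u=\sin\theta_a+\sigma M^{-1/2}\omega_a\cos\theta_a\circ b_a+O(1/M).$$
For fixed $n$, the map $u\mapsto\bar y$ has bounded second derivative in the supremum norm, and the $J_{ts,k}$ are bounded and Lipschitz in $u$, uniformly in the graph. The response to $\sin\theta_a$ does not depend on $\omega_a$. Apply Step 1 with the $a$th tensor factor in the role of $H_t$. The polynomial that arises is $g_{S,\sin\theta_a,\cos\theta_a}=g+O(M^{-1/2})$. Hence
$$\begin{aligned}\mathbb E[\omega_a\bar y]&=\sigma M^{-1/2}g(\lambda_a)b_a+O(1/M),\\ \mathbb E[\omega_af(S)u]&=\sigma M^{-1/2}f(\lambda_a)\big((\mathbb Ev)\circ b_a\big)+O(1/M).\end{aligned}$$
The entries of $\mathbb Ev$ lie in $[1-\sigma^2/2,1]$. Pairing (5) with the unit signal $M^{-1/2}\sum_a\omega_ac_a$ gives
$$\sigma\big(\ell_M(f-g)-\sigma^2/2\big)\le\varepsilon+C/n+O(M^{-1/2}).$$
Let $M\to\infty$, then $n\to\infty$, and take $\sigma=\varepsilon^{1/3}$. This gives $D\le\frac32\varepsilon^{2/3}$. ∎

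### D. Proof of Theorem 4

*Lower bound.* Let $\gamma>\Gamma_2$. After scaling the output, Theorem 3 shows that $f$ is a uniform limit of polynomials $g$ with $\|g(T)\|\le\gamma$ for all admissible $T$. If $T$ is diagonalizable with spectrum in $[-1,1]$, it follows that $\|f(T)\|\le\gamma$.

*Upper bound.* Let $\gamma>\sup_T\|f(T)\|$ and fix a finite grid in $[-1,1]$. Let $a$ index the pairs $(\lambda_a,e_a)$ of a grid point and a standard input basis vector, and put $f_a=f(\lambda_a)e_a$. Let $\mathcal C$ consist of the matrices
$$\big[\langle v_a,v_b\rangle-\rho^2\langle\Psi(\lambda_a)v_a,\Psi(\lambda_b)v_b\rangle\big]_{a,b},$$
where $\Psi\in\mathcal P_K$ and the vectors $v_a$ are arbitrary.

Direct sums show that $\mathcal C$ is a convex cone. Taking $\Psi=0$ shows that it contains all positive semidefinite matrices. It is closed, because $\Psi$ can be compressed to a size equal to the number of indices, and the diagonal entries dominate $(1-\rho^2)|v_a|^2$.

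We claim that $\Theta=[\langle e_a,e_b\rangle-\gamma^{-2}\langle f_a,f_b\rangle]$ lies in $\mathcal C$. Otherwise some Hermitian matrix $\Xi$ has a nonnegative entrywise pairing with $\mathcal C$ and a negative one with $\Theta$. It is positive semidefinite, and adding a small multiple of $I$ makes it positive definite while preserving both properties.

Write $\Xi_{ab}=\langle h_a,h_b\rangle$ for a basis $(h_a)$, and define $Th_a=\lambda_ah_a$. The first property reads
$$\rho\Big|\Psi(T)\sum_av_a\otimes h_a\Big|\le\Big|\sum_av_a\otimes h_a\Big|,$$
so $T$ is admissible. The second says that $f(T)$ expands $\sum_ae_a\otimes h_a$ by more than $\gamma$, a contradiction.

Choose $\Psi$ and $v_a$ representing $\Theta$. The assignment
$$\big(\rho\Psi(\lambda_a)v_a,\ e_a\big)\mapsto\big(v_a,\ f_a/\gamma\big)$$
preserves inner products, so it extends to a contraction $\left(\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right)$. With $A,B,C,D$ acting on features, consider
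$$x^+=\rho\Psi(S(t))(Ax+Bu),\qquad y=\gamma\operatorname{Re}(Cx+Du),$$
and view the complex state as a real state of twice the dimension. Since $\|\Psi(S(t))\|\le1$,
$$\rho^{-2}\|\Delta x^+\|_2^2+\gamma^{-2}\|\Delta y\|_2^2\le\|\Delta x\|_2^2+\|\Delta u\|_2^2. \tag{8}$$
Multiplying by $\rho^{-2t}$ and summing gives Definition 1.

The steady-state response is $\gamma\operatorname{Re}[D+C(I-\rho\Psi A)^{-1}\rho\Psi B]$, which equals $f$ on the grid. Markov's inequality gives $\|\Psi'\|\le K^2$ on $[-1,1]$, so this response has Lipschitz constant at most $\gamma K^2/(1-\rho)^2$. It therefore tends uniformly to $f$ as the grid is refined.

Finally, apply $\nu^{-1}\tanh(\nu\,\cdot)$ entrywise to the state update. This map is nonexpansive, so (8) still holds. In the variable $\nu x$, the system is a one-layer GGNN with gates equal to $1/2$ and doubled filter weights. As $\nu\to0$, its trajectories from zero approach the linear ones on each finite horizon, uniformly in the graph and the input. Both systems contract at rate $\rho$, so their steady states also converge to each other uniformly. ∎

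### E. Proof of Theorem 5

*Lower bounds.* For $K=1$ we have $\Psi(\lambda)=\frac{1+\lambda}2\Psi(1)+\frac{1-\lambda}2\Psi(-1)$, with arbitrary contractions $\Psi(\pm1)$. The admissible scalars are therefore exactly the points of $\overline{E_\rho}$.

For general $K$, Markov's inequality and Taylor's formula give $\|\Psi(x+z)\|\le e^{K^2|z|}$ for $x\in[-1,1]$. Since $e^\delta\le1/\rho$, every point of $U_{\delta/K^2}$ is admissible.

For $\gamma>\Gamma_2$, the polynomials of Theorem 3 are thus bounded by $\gamma$ on the relevant region and converge to $f$ on $[-1,1]$. Vitali's theorem gives the analytic extension of $f$, with the same bound.

*Upper bounds.* By [17], a matrix-valued function $F$ analytic near the numerical range $\mathcal W(T)$ satisfies
$$\|F(T)\|\le(1+\sqrt2)\sup_{\mathcal W(T)}\|F\|.$$
By Theorem 4, it suffices to locate $\mathcal W(T)$ for admissible $T$.

For $K=1$ and a unit vector $h$, the scalar $\langle Th,h\rangle$ is admissible by compression. Hence $\mathcal W(T)\subset\overline{E_\rho}$. Apply the inequality to $f(r\,\cdot)$ and let $r\uparrow1$.

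For $K\ge2$, use (7) with isometries $V,W$. Write $T=A+\mathrm iB$ with $A,B$ Hermitian, and set
$$F_1=XW-WT,\qquad F_2=XV-VT^*.$$
The cases $k=0,1,2$ of (7) give $V^*F_1=W^*F_2=F_2^*F_1=0$. Consequently
$$B=-\operatorname{Im}\,(W-\rho V)^*F_1=\operatorname{Im}\,(V-\rho W)^*F_2 .$$
Both $W-\rho V$ and $V-\rho W$ have norm $\sqrt{1-\rho^2}\le\sqrt{2\delta}$. Since $F_1h\perp F_2h$, every unit vector $h$ satisfies
$$|\langle Bh,h\rangle|\le\sqrt{2\delta}\,\min_j|F_jh|\le\sqrt\delta\,|(F_1-F_2)h|.$$
Now $F_1-F_2=X(W-V)-(W-V)A-\mathrm i(W+V)B$, with $\|W-V\|=\sqrt{2\delta}$ and $\|A\|\le1/\rho$. Therefore
$$\|B\|\le\sqrt2\,\delta(1+1/\rho)+2\sqrt\delta\,\|B\|.$$
For $\delta\le1/16$, this gives $\|B\|\le5.85\,\delta$, while $\|A\|\le1+1.07\,\delta$. Hence $\mathcal W(T)\subset U_{6\delta}$. ∎
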